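# Stationary Metropolis and Heat-Bath Chains Need Not Have a Diffusion Limit: A Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an energy with bounded Lipschitz gradient, Gelfand and Mitter proved that Metropolis and heat-bath chains with small Gaussian steps converge to one Langevin diffusion, the former running twice as fast as the latter. We ask whether this holds for every Gibbs density, when the temperature and dimension are fixed and the chains start in equilibrium. It does in dimension one. In higher dimensions it holds for densities of class $C^{1,1}$ and for densities of finite Fisher information. However, in every dimension $d\ge2$ there is a density with zeros, of class $C^{1,\alpha}$ for all $\alpha<1$ and with score in $L^p$ for all $p<2$, for which neither chain converges. Its subsequential limits all solve the Langevin equation, but they cross the zero set at different rates. The pairs of Metropolis and heat-bath crossing rates that occur are exactly those with $\kappa_{\rm H}\le\kappa_{\rm M}\le2\kappa_{\rm H}$. Thus the factor of two fails as well.

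**Key Words.** Sampling methods, diffusion approximation, Metropolis algorithm, heat-bath algorithm, Dirichlet forms.

## 1. Introduction

A Markov chain sampler with small steps is commonly pictured as a particle in Langevin motion. Gelfand and Mitter (Ref. 1) justified this picture for energies with bounded Lipschitz gradient. They also found that replacing the Metropolis rule by the heat-bath (Barker) rule only halves the speed of the limit. The chains themselves involve no derivatives and make sense for any density. So does the assertion that both converge and that their limits differ by a factor of two in time. It is natural to ask whether the assertion is always true.

Later convergence theorems in fixed dimension treat other acceptance mechanisms (Ref. 2), variable diffusion coefficients (Ref. 3), and the uniform distribution on a bounded convex $C^2$ domain (Ref. 4). Convergence of eigenvalues on Lipschitz domains is proved in Ref. 5. All of these make regularity assumptions. Rough product densities have been studied in the different regime where the dimension tends to infinity (Refs. 6, 7). For a general density, the two rules are known to differ in efficiency by at most a factor of two (Ref. 8). We know of no earlier example of a fixed density for which the small-step limit does not exist.

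We construct such an example in every dimension $d\ge2$, for stationary chains with Gaussian proposals. The density belongs to $C^{1,\alpha}$ for all $\alpha<1$, and the gradient of its energy has moments of all orders $p<2$. We determine all pairs of rates at which the subsequential limits of the two chains cross its zero set. We also prove convergence, with the factor of two, when $\alpha=1$, when the Fisher information is finite ($p=2$), and when $d=1$. The example is therefore sharp in all three respects.

It is known that a degenerate weight can carry several diffusions (Refs. 9, 10), and fractal contact sets have been used to produce related variational anomalies (Ref. 11). Lehrbäck and Robinson (Ref. 12) show, under geometric hypotheses, that uniqueness at a boundary of dimension $s$ requires degeneracy of order at least $2-(d-s)$. This suggests the threshold found here. But nonuniqueness for the equation does not imply nonconvergence of the chain. For a density proportional to $|x|^{1/2}$ near the origin of the line, a Langevin particle may either reflect at the origin or pass through it, and yet the chains converge. Our construction exploits a feature of the accept/reject step: a candidate drawn blindly rarely lands in a thin set, however well that set conducts a diffusion.

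Section 2 contains the statements. The convergence theorem is proved in Section 3, and the example is built and analyzed in Section 4.

## 2. Main Results and Discussion

We absorb the temperature into the energy. Thus $U:\mathbb R^d\to(-\infty,\infty]$ is a Borel function such that $\pi=e^{-U}$ is a probability density. Let the random vector $\xi$ be of one of two kinds:

(P1) $\xi=\sqrt d\,\zeta e_i$, where $\zeta$ is standard normal and the coordinate vector $e_i$ is chosen uniformly and independently;

(P2) $\xi$ is a standard normal vector.

The first is the single-component proposal of Ref. 1, scaled to have identity covariance. The second is the usual random-walk proposal. All results hold for both.

For $\epsilon>0$, put $h=\sqrt\epsilon$. From the state $x$, the candidate $y=x+h\xi$ is accepted with probability $m(\pi(x),\pi(y))/\pi(x)$, where $m$ is

$$m_{\rm M}(a,b)=\min(a,b)\qquad\text{or}\qquad m_{\rm H}(a,b)=ab/(a+b)$$

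for the Metropolis or heat-bath method, with $m_{\rm H}(0,0)=0$. Both functions are symmetric and homogeneous of degree one, and are nondecreasing and 1-Lipschitz in each variable. Moreover,

$$m_{\rm H}\le m_{\rm M}\le 2m_{\rm H},\qquad m(a,a)=2\beta a,\tag{1}$$

where $\beta=1/2$ for the Metropolis method and $\beta=1/4$ for the heat-bath method.

Let $\{X^\epsilon_k\}$ be the resulting chain, *always started from $\pi$*, and let $x^\epsilon(t)=X^\epsilon_{\lfloor t/\epsilon\rfloor}$. Weak convergence refers to the Skorohod space $D^d[0,\infty)$. The limit equation of Ref. 1 is

$$dx(t)=-\beta\nabla U(x(t))\,dt+\sqrt{2\beta}\,dw(t).\tag{2}$$

Here $\nabla U$ means $-\nabla\pi/\pi$ on $\{\pi>0\}$. To describe the limit when $\pi$ has no gradient, we use the relaxed Dirichlet integral

$$\mathcal D(f)=\inf\Big\{\liminf_n\int|\nabla f_n|^2\pi\,dx:\ f_n\text{ bounded Lipschitz},\ f_n\to f\text{ in }L^2(\pi)\Big\}.\tag{3}$$

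This is a closed, densely defined quadratic form on $L^2(\pi)$. As usual, forms equal $+\infty$ off their domains. Consider the following conditions:

(A1) $d=1$, and $\pi$ is arbitrary;

(A2) $\pi=e^{-V}\phi^2\,1_\Omega$, where $V$ is Borel and locally bounded, $0\le\phi\in H^1_{\rm loc}(\mathbb R^d)$, and $\Omega$ is $\mathbb R^d$ or an open set with locally Lipschitz boundary.

Condition (A2) covers all locally bounded energies, with or without hard walls. It covers finite Fisher information, by which we mean $\sqrt\pi\in H^1(\mathbb R^d)$. It also covers every density in $C^{1,1}$, since such a density satisfies $|\nabla\pi|^2\le C\pi$ on bounded sets.

**Theorem 2.1.** Assume (A1) or (A2). Then, for each method, $x^\epsilon(\cdot)$ converges weakly as $\epsilon\to0$ to the stationary Markov process with Dirichlet form $\beta\mathcal D$, and this process has continuous paths. In particular, if $x_{\rm M}(\cdot)$ is the Metropolis limit, the heat-bath limit has the law of $x_{\rm M}(\cdot/2)$. If $\sqrt\pi\in H^1(\mathbb R^d)$, the limits are weak solutions of (2).

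For a stationary reversible Markov process $x(\cdot)$ and a set $R$, define the *crossing rate*

$$\kappa=\lim_{t\downarrow0}\,(1/t)P\{x(0)\in R,\ x(t)\notin R\}\in[0,\infty].\tag{4}$$

By the spectral theorem, this is the value of the Dirichlet form of the process at $1_R$. The next theorem is the principal result of the paper.

**Theorem 2.2.** Let $d\ge2$. There are a compactly supported density $\pi$ and an open set $R$ with the following properties:

(a) $\pi\in C^{1,\alpha}(\mathbb R^d)$ for all $\alpha<1$, and $\int|\nabla U|^p\pi\,dx<\infty$ for all $1\le p<2$.

(b) Every sequence $\epsilon_n\to0$ has a subsequence along which both chains converge weakly. The limits are stationary reversible Markov processes which solve (2) weakly, with their respective values of $\beta$. Their crossing rates satisfy

$$\kappa_{\rm H}\le\kappa_{\rm M}\le2\kappa_{\rm H}.\tag{5}$$

(c) Every pair in $[0,\infty]^2$ satisfying (5) arises from some such subsequence.

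Hence each chain has a continuum of limit points. Some never cross from $R$ to its complement. Others cross at any prescribed positive rate.

Consider a sequence for which $\kappa_{\rm M}=\kappa_{\rm H}=1$. The Metropolis limit has twice the quadratic variation of the heat-bath limit, but the same crossing rate. No change of time unit turns one process into the other. Of the factor of two, only the inequalities (1) survive at the zero set.

These failures do not require a disconnected state space.

**Corollary 2.1.** There is an energy on $\mathbb R^2$, finite and $C^\infty$ outside a Cantor set of zero area, whose density satisfies Theorem 2.2(a) and for which neither chain converges weakly. Along some sequence $\epsilon_n\to0$, both chains converge, but the limits are not related by any constant change of speed.

The example consists of two disjoint trees of thin wires which accumulate on the same Cantor set. Up to powers of $l$, the wires of level $l$ have total conductance $2^l$, so the Cantor set is at finite resistance from both roots. On their own scale, however, these wires fill only a fraction $8^{-l}$ of the plane. A chain with steps of that size jumps between the trees at a rate of about $2^l8^{-l}$, which tends to zero. At a sparse set of levels we add gates, where the trees nearly touch. As $\epsilon$ decreases, each family of gates comes within reach of a step and then passes out of reach again.

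The two theorems locate the threshold on the Hölder scale and on the scale of moments of $\nabla U$. They do not characterize all densities for which the chains converge.

## 3. Proof of Theorem 2.1

Let $\mu$ be the product of Lebesgue measure in $x$ and the law of $\xi$. Write

$$D_hf(x,\xi)=[f(x+h\xi)-f(x)]/h,\qquad m_h(x,\xi)=m(\pi(x),\pi(x+h\xi)).$$

Let $\mathsf P_h$ be the transition operator of the chain, and let $L_h=(\mathsf P_h-I)/\epsilon$. The Dirichlet form of $L_h$ on $L^2(\pi)$ is

$$\mathcal E_h(f)=(1/2)\int(D_hf)^2m_h\,d\mu .$$

The norm of $L^2(\pi)$ is denoted by $\|\cdot\|_\pi$. The letters $c,C$ denote positive constants which may vary from line to line.

We use a version of Mosco's criterion (Ref. 13); see Refs. 6 and 14 for Dirichlet-form approaches to other chain limits. Fix a sequence $h_n\to0$ and a closed, densely defined, nonnegative quadratic form $\mathcal E$ with generator $L$. The conditions are:

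(M1) along any subsequence, if $|f_n|\le1$ and $f_n\to f$ weakly in $L^2(\pi)$, then $\mathcal E(f)\le\liminf\mathcal E_{h_n}(f_n)$;

(M2) for each $f\in L^2(\pi)$, there are $f_n\to f$ in $L^2(\pi)$ with $\limsup\mathcal E_{h_n}(f_n)\le\mathcal E(f)$.

**Lemma 3.1.** Assume (M1) and (M2). Then, along $\epsilon=h_n^2$, $x^\epsilon(\cdot)$ converges weakly to a continuous stationary reversible Markov process with semigroup $e^{tL}$.

**Proof.** Tightness comes from the forward-backward decomposition of Lyons and Zheng (Ref. 15). Let $b(x)=E\{X_1-X_0\mid X_0=x\}$, and put

$$M=\sum_{k=0}^{j-1}[X_{k+1}-X_k-b(X_k)],\qquad \hat M=\sum_{k=1}^{j}[X_{k-1}-X_k-b(X_k)].$$

Then $2(X_j-X_0)=M-\hat M+b(X_0)-b(X_j)$. The terms of $M$ are martingale differences with $L^4$ norm at most $Ch$, and $\hat M$ has the law of $M$ by reversibility. Burkholder's inequality gives

$$E|X_j-X_0|^4\le C(j\epsilon)^2.$$

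By stationarity and Kolmogorov's criterion, the linearly interpolated chains are tight in the space of continuous paths. Hence the processes $x^\epsilon(\cdot)$ are tight, with continuous limit points.

Now let $|g|\le1$. The function $f_n=(I-L_{h_n})^{-1}g$ satisfies $|f_n|\le1$ and minimizes $\mathcal E_{h_n}(f)+\|f-g\|_\pi^2$. By (M2), the upper limit of these minima is at most the minimum of $\mathcal E(f)+\|f-g\|_\pi^2$. By (M1), every weak limit point of $f_n$ is therefore the minimizer $f=(I-L)^{-1}g$, and $\|f_n-g\|_\pi\to\|f-g\|_\pi$. Thus $f_n\to f$ strongly. Since resolvents are contractions, this extends to all $g\in L^2(\pi)$.

Consequently, each $f$ in the domain of $L$ is a limit of functions $f_n$ with $L_{h_n}f_n\to Lf$. By Ref. 16, Chapter 1, Theorem 6.5, this implies that $\mathsf P_h^{\lfloor t/\epsilon\rfloor}\to e^{tL}$ strongly, uniformly for bounded $t$. The finite-dimensional distributions therefore converge. □

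**Lemma 3.2.** For every density, (M2) holds with $\mathcal E=\beta\mathcal D$.

**Proof.** We have $|m_h-2\beta\pi(x)|\le|\pi(x+h\xi)-\pi(x)|$. Continuity of translations in $L^1$ gives

$$\int(1+|\xi|^2)\,|m_h-2\beta\pi|\,d\mu\to0.\tag{6}$$

If $f$ is bounded and Lipschitz, then $|D_hf|\le C|\xi|$ and $D_hf\to\xi\cdot\nabla f$ almost everywhere. Hence $\mathcal E_h(f)\to\beta\int|\nabla f|^2\pi\,dx$. A diagonal argument based on (3) completes the proof. □

In the next two proofs, $|f_n|\le1$, $f_n\to f$ weakly in $L^2(\pi)$, and $h=h_n$. After passing to a subsequence, we may assume that $\mathcal E_h(f_n)\to e<\infty$. We must show that $\beta\mathcal D(f)\le e$.

**Lemma 3.3.** Assume (A1). Then (M1) holds with $\mathcal E=\beta\mathcal D$.

**Proof.** Let $G$ be the open set of points near which $1/\pi$ is integrable. Consider the set $\Lambda=\{x\in J,\ |\xi|\le N\}$, where $J\subset G$ is a compact interval. For both methods,

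$$1/m_h\le1/\pi(x)+1/\pi(x+h\xi),$$

and the right side converges in $L^1(\Lambda,\mu)$. With (6), this shows that $m_h^{-1/2}\to(2\beta\pi)^{-1/2}$ in $L^2(\Lambda,\mu)$.

Along a subsequence, $m_h^{1/2}D_hf_n$ converges weakly in $L^2(\mu)$ to some $v$ with $\int v^2d\mu\le2e$. Then $D_hf_n\to(2\beta\pi)^{-1/2}v$ weakly in $L^1(\Lambda,\mu)$. Also, $f_n\to f$ weakly in $L^1_{\rm loc}(G)$. Moving the difference quotient onto a test function identifies the limit of $D_hf_n$ as $\xi f'$. Hence $f$ is locally absolutely continuous on $G$, and

$$\beta\int_Gf'^2\pi\,dx\le e.$$

It remains to show that $\mathcal D(f)\le\int_Gf'^2\pi\,dx$. This belongs to the known relaxation theory on the line (see Ref. 17 and its references), but we include the argument. Since $\mathcal D^{1/2}$ is a lower semicontinuous seminorm, its null space $\mathcal N$ is closed, and adding an element of $\mathcal N$ does not change $\mathcal D$.

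Let $z\notin G$. Take a function that rises from 0 to 1 across $(z-\eta,z+\eta)$, with derivative proportional to $1/(\pi+\tau)$ there. Its Dirichlet integral is at most $[\int_{z-\eta}^{z+\eta}(\pi+\tau)^{-1}dx]^{-1}$, which tends to zero with $\tau$. As $\eta$ is arbitrary, $1_{(z,\infty)}\in\mathcal N$. It follows that $\mathcal N$ contains the indicator of each component of $G$, and that of $(a,b)\setminus G$ for $a,b\notin G$. Hence it contains every element of $L^2(\pi)$ that vanishes on $G$.

For each component $J$ of $G$, choose $x_J\in J$, and let $u_{J,N}$ be the truncation to $[-1,1]$ of

$$f(x_J)+\int_{x_J}^xf'\,1_{J\cap\{|f'|\le N\}}\,dy.$$

This function is Lipschitz and constant on each side of $J$, so it differs from $1_Ju_{J,N}$ by an element of $\mathcal N$. Thus, for any finite family of components,

$$\mathcal D\Big(\sum1_Ju_{J,N}\Big)=\mathcal D\Big(\sum u_{J,N}\Big)\le\int_Gf'^2\pi\,dx.$$

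Let $N\to\infty$, and then let the family exhaust $G$. We obtain $\mathcal D(f)=\mathcal D(f1_G)\le\int_Gf'^2\pi\,dx$. □

**Lemma 3.4.** Assume (A2). Then (M1) holds with $\mathcal E=\beta\mathcal D$.

**Proof.** We truncate $\log\phi$, as in the theory of Markov uniqueness (Refs. 18, 19). Let $\chi\in H^1(\mathbb R^d)$ have compact support, take values in $[0,1]$, and vanish outside $\{1/\lambda\le\phi\le\lambda\}$ for some $\lambda>1$. Then $\pi\ge c$ on $\Omega\cap\{\chi>0\}$, so $\chi f_n\to u=\chi f$ weakly in $L^2(\Omega,dx)$. Since $|f_n|\le1$,

$$|D_h(\chi f_n)|\le\min\{\chi(x),\chi(x+h\xi)\}\,|D_hf_n|+|D_h\chi|.\tag{7}$$

Let $\Lambda=\{x\in\Omega',\ |\xi|\le N\}$, where $\Omega'$ is open and relatively compact in $\Omega$. For small $h$, (7) bounds $D_h(\chi f_n)$ in $L^2(\Lambda,\mu)$ by a constant independent of $\Lambda$. Its weak limit is $\xi\cdot\nabla u$, and so $u\in H^1(\Omega)$.

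Multiply (7) by $\min(m_h,N)^{1/2}$, which converges boundedly in measure by (6). Recall that $D_h\chi\to\xi\cdot\nabla\chi$ strongly in $L^2(\mu)$. Take norms on $\Lambda$, use weak lower semicontinuity, and then let $\Omega'$ and $N$ increase. This gives

$$\|\nabla u\|_\pi\le(e/\beta)^{1/2}+\|\nabla\chi\|_\pi.\tag{8}$$

We next show that $\mathcal D(u)\le\|\nabla u\|_\pi^2$. As $\partial\Omega$ is locally Lipschitz, $u|_\Omega$ has a compactly supported extension in $H^1(\mathbb R^d)$ with $|u|\le1$. Multiplying by $\min\{1,(\lambda+1-\phi)^+\}$, we may assume that $u=0$ wherever $\phi\ge\lambda+1$. Let $u_\tau=u*\omega_\tau$ be a standard mollification. Then

$$|\nabla u_\tau(x)|\,(\phi(x)-\lambda-1)^+\le\int|\nabla\omega_\tau(z)|\,|\phi(x)-\phi(x-z)|\,dz.$$

Because $\phi\in H^1_{\rm loc}$, the right side is bounded in $L^2_{\rm loc}(dx)$ as $\tau\to0$. Since $\nabla u_\tau\to\nabla u$ in $L^2(dx)$, it follows that $\nabla u_\tau$ is bounded in $L^2(\pi)$ and converges weakly there to $\nabla u$. Also, $u_\tau\to u$ in $L^2(\pi)$. Mazur's lemma gives convex combinations whose gradients converge strongly, and the claim follows.

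Finally, let $\eta:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-1,1]$ and to 0 off $[-2,2]$. Take $\chi=\eta(|x|/N)\,\eta(j^{-1}\log\phi)$. Then

$$\|\nabla\chi\|_\pi^2\le CN^{-2}+Cj^{-2}\int_{|x|\le2N}e^{-V}|\nabla\phi|^2dx.$$

As $j\to\infty$ and then $N\to\infty$, this tends to zero and $\chi f\to f$ in $L^2(\pi)$. By (8) and lower semicontinuity, $\beta\mathcal D(f)\le e$. □

**Proof of Theorem 2.1.** Convergence follows from Lemmas 3.1–3.4. The two limit forms differ by a factor of two, which gives the time change.

Suppose that $\sqrt\pi\in H^1$. For $\psi\in C_c^\infty$, the function $L_0\psi=\Delta\psi-\nabla U\cdot\nabla\psi$ lies in $L^2(\pi)$. Integration by parts shows that, for bounded Lipschitz $f$,

$$\|\nabla f\|_\pi^2\ge\mathcal D(\psi)-2\int(f-\psi)(L_0\psi)\,\pi\,dx.$$

By (3), the same holds for all $f\in L^2(\pi)$ with $\mathcal D(f)$ on the left. Hence $\psi$ is in the domain of $L$, and $L\psi=\beta L_0\psi$. The limit thus solves the martingale problem for (2). Its drift is integrable by stationarity, so Lévy's characterization of the Wiener process yields (2). □

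## 4. Proof of Theorem 2.2

A *box* is a cube with sides parallel to the coordinate axes, and $f_B$ is the Lebesgue average of $f$ over $B$. For a set $Y$, put

$$I_h(f;Y)=\int1_Y(x)\,1_Y(x+h\xi)\,(D_hf)^2\,d\mu.$$

If the sets $Y_i$ are disjoint and $\pi\ge\rho$ on each of them, then

$$\sum_iI_h(f;Y_i)\le(4/\rho)\,\mathcal E_h(f).\tag{9}$$

**Lemma 4.1.** If $B$ is a box of side $a\ge h$, then $\int_B(f-f_B)^2dx\le Ca^2I_h(f;B)$.

**Proof.** Consider (P2). Divide $B$ into $n^d$ equal boxes $B_i$, where $n=\lceil a/h\rceil$. Their sides lie in $[h/2,h]$. The density of $h\xi$ is at least $ch^{-d}$ at differences of points in the same or adjacent boxes. Hence

$$\sum_i\int_{B_i}(f-f_{B_i})^2dx+h^d\sum_{i\sim j}(f_{B_i}-f_{B_j})^2\le Ch^2I_h(f;B).$$

Combine this with the Poincaré inequality on the grid,

$$\sum_i(f_{B_i}-f_B)^2\le Cn^2\sum_{i\sim j}(f_{B_i}-f_{B_j})^2.$$

For (P1), apply the one-dimensional argument on each coordinate line, and use the subadditivity of variance for product measures. □

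**Lemma 4.2.** Let $\pi\in C^1(\mathbb R^d)$ with $\int|\nabla\pi|\,dx<\infty$. Every sequence $h_n\to0$ has a subsequence along which, for both methods, $\mathcal E_{h_n}$ $\Gamma$-converges in $L^2(\pi)$ to a form $\mathcal E$. Along it, $x^\epsilon(\cdot)$ converges weakly to a stationary reversible Markov solution of (2) with Dirichlet form $\mathcal E$. The two limit forms satisfy $\mathcal E_{\rm H}\le\mathcal E_{\rm M}\le2\mathcal E_{\rm H}$.

**Proof.** Here $\Gamma$-convergence means (M2), together with the inequality in (M1) for all strongly convergent sequences. On a separable Hilbert space, every sequence of nonnegative quadratic forms has a $\Gamma$-convergent subsequence, and the limit is a closed quadratic form (Ref. 20, Theorems 8.5 and 11.10). Our limits are densely defined by Lemma 3.2, and are ordered as stated by (1).

To obtain (M1), let $|f_n|\le1$, let $f_n\to f$ weakly, and let $\mathcal E_{h_n}(f_n)$ be bounded. Divide a closed box $B\subset\{\pi>0\}$ into boxes of side $a$. By (9) and Lemma 4.1, for large $n$, the function $f_n$ is within $C_Ba$ in $L^2(B,dx)$ of the step function formed by its averages. These averages converge, and $a$ can be arbitrarily small. So $f_n\to f$ strongly on every such $B$, and hence in $L^2(\pi)$. Thus (M1) holds and Lemma 3.1 applies.

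To obtain (2), take $\psi\in C_c^\infty$. Where $\pi(x)>0$,

$$\pi L_h\psi=2\beta\pi\,h^{-2}E\{\psi(x+h\xi)-\psi(x)\}+E\{D_h\psi\cdot(m_h-2\beta\pi)/h\}.$$

The quotient $(m_h-2\beta\pi)/h$ tends to $\min(0,\xi\cdot\nabla\pi)$ for the Metropolis method, and to $\xi\cdot\nabla\pi/4$ for the heat-bath method. By the symmetry of $\xi$, the right side tends to $\beta(\pi\Delta\psi+\nabla\pi\cdot\nabla\psi)$, boundedly on bounded sets. At distance at least 1 from the support of $\psi$, we have $L_h\psi\to0$ uniformly. Therefore $L_h\psi\to\beta L_0\psi$ in $L^1(\pi)$, where $L_0\psi=\Delta\psi-\nabla U\cdot\nabla\psi$.

All the processes have marginal $\pi$. We may thus pass to the limit in the martingale problem of the chain, after approximating $L_0\psi$ in $L^1(\pi)$ by bounded continuous functions. Equation (2) follows as in Section 3. □

We now construct the density for $d=2$. Let $u=(x_1+x_2)/\sqrt2$ and $v=(x_2-x_1)/\sqrt2$. The words *left* and *right* refer to the $u$-direction. Boxes remain parallel to the $x$-axes. For $l\ge2$, put

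$$r_2=1,\qquad r_{l+1}=r_l/(4l+1),\qquad w_l=8^{-l}r_{l+2},\qquad\theta_l=64^{-l}w_l.$$

*Cells.* A cell of level $l$ is a square of side $r_l$ parallel to the $(u,v)$-axes. There is one cell of level 2. Given a cell of level $l$, take $r_{l+1}$ as the unit of length, so that the cell is $[0,s]^2$ with $s=4l+1$. Its *slots* are the squares

$$[4i+2,4i+3]\times[4j+2,4j+3],\qquad0\le i,j<l.$$

The slot with $i=j=0$ is *vacant*. The others are cells of level $l+1$, called the children of the given cell. The number $N_l$ of cells of level $l$ thus satisfies $N_{l+1}=(l^2-1)N_l$.

*Wires.* In the same units, the *red comb* of the cell is the union of the segments

$$[0,\tfrac32]\times\{\tfrac s2\},\qquad[\tfrac32,4l-\tfrac52]\times\{\tfrac12\},$$
$$\{4i+\tfrac32\}\times[\tfrac12,s-2],\qquad[4i+\tfrac32,4i+2]\times\{4j+\tfrac52\},\qquad0\le i,j<l.$$

It joins the midpoint of the left side of the cell to the midpoint of the left side of each slot, by a path of at most five segments. The *blue comb* is its image under a half turn about the center of the cell. The closed $w_l$-neighborhoods of the combs are the red and blue *wires* of the cell.

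*Gates.* If the level $k$ is a power of 2, each cell of that level also receives a gate. Let $g_k=w_k/k$, let $z$ be the center of the vacant slot, and put

$$z_\pm=z\pm(5w_k+g_k/2)e_1.$$

The red and blue *pads* are the boxes of side $10w_k$ centered at $z_-$ and $z_+$. They face each other across a gap of width $g_k$. The red *arm* is the $w_k$-neighborhood of the segment from the left midpoint of the vacant slot to $z_-$. The blue arm joins the right midpoint to $z_+$ in the same way.

*The density.* Wires, arms, and pads are called *pieces*. A piece $W$ of level $l$ has height $H_W=\rho_l=16^l/N_l$, except that blue pads of level $k$ have height $A_k\rho_k$. The numbers $A_k\in[1,k]$ are chosen so that every point of $[1/2,1]$ is a limit point of $A_k/(1+A_k)$.

For each piece $W$ of level $l$, choose by mollification a smooth function $\psi_W$ with $1_W\le\psi_W\le1$. We take it to be supported within distance $\theta_l$ of $W$, with derivatives of order $n=1,2$ bounded by $C\theta_l^{-n}$. Its support is called the support of the piece. Set

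$$\pi=\sum_W\pi_W,\qquad\pi_W=Z^{-1}H_W\psi_W^2,\tag{10}$$

where $Z$ is the normalizing constant. Let $\pi_{\rm r}$ and $\pi_{\rm b}$ be the sums over the red and blue pieces, and let $R=\{\pi_{\rm r}>0\}$.

From now on, constants do not depend on $h$ or on the levels. Since $(l^2-1)/(4l+1)^2$ lies in $[1/27,1/16]$, we have

$$H_W\le C^lr_l^2,\qquad\theta_l\ge C^{-l}r_l,\qquad\log(1/r_l)\sim l\log l.\tag{11}$$

**Lemma 4.3.** The density (10) satisfies Theorem 2.2(a).

**Proof.** Distinct cells of level $l$ are at least $3r_l$ apart, so the supports of the pieces of level $l$ have bounded overlap. By (11), the derivatives of order $n=0,1,2$ of their contribution to (10) are bounded by $C^lr_l^{2-n}$. By interpolation, its $C^{1,\alpha}$ norm is at most $C^lr_l^{1-\alpha}$. This is summable for $\alpha<1$.

For $1\le p<2$, Hölder's inequality gives, on $\{\pi>0\}$,

$$|\nabla\pi|^p\pi^{1-p}\le\sum_{\pi_W>0}|\nabla\pi_W|^p\pi_W^{1-p}\le C\sum_WH_W|\nabla\psi_W|^p\le\sum_lC^lr_l^{2-p}<\infty.$$

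Since $\pi$ has compact support, the integral is finite. □

**Lemma 4.4.** The supports of pieces of opposite colors are separated as follows:

(a) for two wires whose smaller level is $l$, the distance is at least $r_{l+2}$;

(b) for the two pads of one gate of level $k$, the distance is at least $g_k/2$;

(c) in every other case in which one piece is an arm or pad of level $k$, the distance is at least $w_k$.

**Proof.** Call the combs and the central segments of the arms *cores*. A piece of level $l$ is supported within $8w_l\le r_{l+2}/8$ of its core, where a pad is assigned the core of its arm. A core of level $l$ avoids the interiors of the cells of level $l+1$. It is therefore at least $2r_{l+2}$ from every cell of level $l+2$ or higher.

For (a), it remains to consider a red comb of level $l$ and a blue comb of level $l$ or $l+1$ inside the same cell. In the first case, the distance is at least $r_{l+1}$. In the second, the blue comb lies in a slot, at distance at least $3r_{l+2}$ from its left side. The red comb stays $r_{l+1}/2$ away from this slot, except for one segment lying to its left. In all cases the combs are at least $2r_{l+2}$ apart, which proves (a).

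Part (b) holds because $4\theta_k\le g_k$.

For (c), suppose that the arm or pad is red. Within its own gate, the red arm is supported in $\{x_1\le z_1-3w_k\}$ and both blue pieces in $\{x_1\ge z_1\}$. The symmetric statement holds for the blue arm. This settles pairs within one gate.

The core of the red arm lies in the left half of the vacant slot. It is therefore at least $r_{k+1}/2$ from the blue comb of its cell, from the other slots, and from the boundary of the cell. So the distance to the support of any other blue piece of level at least $k-1$ is at least $r_{k+1}/4\ge w_k$. Pieces of level at most $k-2$ are covered by the first paragraph. □

For nonnegative functions $a$ and $b$, define the flux

$$\Phi_h(a,b)=h^{-2}\int m(a(x),b(x+h\xi))\,d\mu.$$

By Lemma 4.4, $\pi_{\rm r}\pi_{\rm b}=0$, and so $\mathcal E_h(1_R)=\Phi_h(\pi_{\rm r},\pi_{\rm b})$. We first show that the wires carry no flux in the limit.

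**Lemma 4.5.** Let $a$ and $b$ be the sums of $\pi_W$ over the red and blue wires. Then $\Phi_h(a,b)\to0$ as $h\to0$.

**Proof.** Choose $j$ with $r_{j+1}<h\le r_j$. The increments with $|\xi|\ge j$ contribute at most $Cr_{j+1}^{-2}e^{-cj^2}$, which tends to zero by (11). The other increments have $h|\xi|<r_{j-1}$. By Lemma 4.4(a), they can join wires of opposite colors only if both levels are at least $j-2$.

A comb of level $l$ consists of $O(l^2)$ segments of length at most $r_l$. The total mass of the wires of level $l$ is therefore at most

$$C\rho_lN_l\,l^2r_lw_l\le Cl^2\,2^lr_l^2.\tag{12}$$

Let $S_l$ be the union of their supports. Every segment of a comb makes an angle of $45^\circ$ with the $x$-axes. So an interval of length $r_l$ parallel to either axis, which can meet the wires of only one cell, meets $S_l$ in length at most $Cl^2w_l$.

Condition on the chosen coordinate in case (P1), or on $\xi_2$ in case (P2). Then $x+h\xi$ is Gaussian on a line parallel to an axis, with standard deviation at least $h$. The suprema of its density over consecutive intervals of length $r_l$ have sum at most $C(1/h+1/r_l)$. Hence, for $l\ge j-2$ and every $x$,

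$$P\{x+h\xi\in S_l\}\le Cl^2w_l(1/h+1/r_l)\le Cj^3l^2\,8^{-l}.\tag{13}$$

Since $m(a,b)\le a$, (12) and (13) bound the remaining flux by

$$Ch^{-2}\Big(\sum_{l\ge j-2}l^22^lr_l^2\Big)\Big(\sum_{l\ge j-2}j^3l^28^{-l}\Big)\le j^C4^{-j}.$$

This tends to zero. □

For a gate level $k$, let $K,K'$ denote the red and blue pads of a gate, and put

$$J_k=[g_k/k,\ g_k/k^{1/3}],\qquad F_k(h)=Z^{-1}16^k\,h^{-2}\int_KP\{x+h\xi\in K'\}\,dx.$$

The function $F_k$ is continuous and is the same for both methods.

**Lemma 4.6.** As $k\to\infty$ through gate levels, $F_k$ tends to $0$ at the left endpoint of $J_k$ and to $\infty$ at the right endpoint. Moreover, uniformly for $h\in J_k$,

$$\mathcal E_h(1_R)\le m(1,A_k)F_k(h)+o(1).\tag{14}$$

**Proof.** On $J_k$, we have $h\ge w_k/k^2\ge C^{-k}r_k$. By (11),

$$h^{-2}P\{|\xi|\ge k\}\to0.\tag{15}$$

At the left endpoint, crossing the gap requires $|\xi|\ge k$. As $\pi$ has mass one, (15) gives $F_k\to0$.

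At the right endpoint, consider the points of $K$ that are within $g_k$ of the gap and at least $w_k$ from the two adjacent sides. They form a set of area $8w_kg_k\ge h^2$. Every increment with $2g_k\le h\xi_1\le3g_k$ and $|\xi_2|\le1$ carries them into $K'$. Hence

$$F_k\ge c\,16^k\exp(-Ck^{2/3})\to\infty.$$

To prove (14), delete from $\pi$ all arms and pads of level greater than $k$; these have level at least $2k$. For each pad $W$ of level $k$, also replace $\pi_W$ by $\pi_W1_W$. Since $m$ is 1-Lipschitz in each variable, the flux changes by at most $h^{-2}$ times the deleted mass. Using $r_{2k}\le k^{-k}r_k$, we bound this change by

$$h^{-2}\Big(\sum_{l\ge2k}C^lr_l^2+Ck\,16^kw_k\theta_k\Big)\le C^kk^{-2k}+Ck^54^{-k}=o(1).$$

Jumps of length at least $w_k$ contribute $o(1)$, by (15). Note that $g_l/2\ge w_k$ for $l<k$. By Lemma 4.4, a shorter jump from red to blue must therefore be of one of two kinds. It may involve only wires, and such jumps contribute $o(1)$ by Lemma 4.5. Otherwise, it joins the two pads of a gate of level $k$, and no other piece is present at either end. Jumps of the second kind contribute at most $m(1,A_k)F_k(h)$. □

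The flux (14) could overestimate the crossing rate of the limit, since the chain might pass repeatedly through a gate without returning to the rest of either tree. The next lemma excludes this, using the conductance of the wires.

**Lemma 4.7.** Let $k=k_n\to\infty$ through gate levels, and let $h=h_n\in J_k$. Suppose that $f=f_n\to1_R$ in $L^2(\pi)$, with $\mathcal E_h(f)$ bounded. Then

$$\mathcal E_h(f)^{1/2}\ge(1-o(1))\,[m(1,A_k)F_k(h)]^{1/2}-o(1).\tag{16}$$

**Proof.** Let $B,B'$ be boxes with sides at least $h$, whose intersection has area at least $\gamma\max(|B|,|B'|)$. Comparing both averages with the average over $B\cap B'$, and using Lemma 4.1 with $d=2$, we get

$$(f_B-f_{B'})^2\le(C/\gamma)\,[I_h(f;B)+I_h(f;B')].\tag{17}$$

For a cell $Q$ of level $l\le k$, let $Y_Q$ be the union of its red pieces of level $l$. Let $t(Q)$ be the average of $f$ over the box of side $w_l$ centered at the left midpoint of $Q$. Note that $h\le w_k\le w_l$.

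Suppose that $l<k$ and that $Q'$ is a child of $Q$. Follow the red comb from the left midpoint of $Q$ to that of $Q'$. Along each of the at most five segments, center boxes of side $w_l$ at equally spaced points, including the endpoints, with spacing between $w_l/4$ and $w_l/2$. These boxes lie in $Y_Q$ and have bounded overlap. Their number is at most $Cr_l/w_l\le Cl^28^l$.

Apply (17) to consecutive boxes, with $\gamma=1/4$. Apply it once more to pass from the last box to the concentric box of side $w_{l+1}$, with $\gamma=cl^{-2}$. The Cauchy–Schwarz inequality gives

$$(t(Q')-t(Q))^2\le l^C8^l\,I_h(f;Y_Q).\tag{18}$$

For $l=k$, follow the comb to the vacant slot and continue along the arm. The same argument gives (18) with $t(Q')$ replaced by $f_K$, where $K$ is the red pad of $Q$.

Now choose a cell of level $k$ uniformly at random. For $l\le k$, let $t_l$ be the value of $t$ at the cell of level $l$ containing it, and let $t_{k+1}=f_K$. The cell of level $l$ is itself uniformly distributed. By (9) and (18),

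$$E\{(t_{l+1}-t_l)^2\}\le\frac{l^C8^l}{N_l\rho_l}\,\mathcal E_h(f)=l^C2^{-l}\mathcal E_h(f),\qquad2\le l\le k.$$

The square roots of these bounds are summable in $l$, uniformly in $n$. For each fixed $l$, we have $t_l\to1$, because $f\to1_R$ in $L^2(\pi)$. It follows that $E\{(f_K-1)^2\}\to0$. The blue tree gives $E\{f_{K'}^2\}\to0$ in the same way. Hence

$$E\{(f_K-f_{K'})^2\}\to1.\tag{19}$$

Let $\nu$ be the measure $Z^{-1}\rho_kh^{-2}\,dx\,P\{x+h\xi\in dy\}$, restricted to the union of the sets $K\times K'$ over the gates of level $k$. It has mass $F_k(h)$, shared equally among the gates. Keeping only the jumps across these gates, in both directions, we have

$$\mathcal E_h(f)\ge m(1,A_k)\int(f(x)-f(y))^2\,d\nu.\tag{20}$$

Each such jump has $|\xi|\ge k^{1/3}$, and $w_k/h\le k^2$. By Lemma 4.1 and (9),

$$\begin{aligned}\int(f(x)-f_K)^2d\nu&\le C\rho_k(w_k/h)^2P\{|\xi|\ge k^{1/3}\}\sum_KI_h(f;K)\\&\le Ck^4\exp(-ck^{2/3})\,\mathcal E_h(f)\to0.\end{aligned}$$

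The same estimate holds for $f(y)-f_{K'}$. Now (16) follows from (19), (20), and the triangle inequality in $L^2(\nu)$. □

**Proof of Theorem 2.2.** First let $d=2$. Part (a) is Lemma 4.3. Part (b) follows from Lemma 4.2, since the crossing rate is $\mathcal E(1_R)$.

For (c), let $(\kappa_{\rm M},\kappa_{\rm H})$ satisfy (5), and suppose that $0<\kappa_{\rm M}<\infty$. Choose gate levels $k_n\to\infty$ with

$$A_{k_n}/(1+A_{k_n})\to\kappa_{\rm H}/\kappa_{\rm M}.$$

By Lemma 4.6 and the intermediate value theorem, for large $n$ there is $h_n\in J_{k_n}$ with $F_{k_n}(h_n)=\kappa_{\rm M}$. The only other pairs are $(0,0)$ and $(\infty,\infty)$. For these, take $h_n$ to be the left and right endpoints of $J_{k_n}$, respectively.

For $A\ge1$, we have $m_{\rm M}(1,A)=1$ and $m_{\rm H}(1,A)=A/(1+A)$. In every case, therefore, $m(1,A_{k_n})F_{k_n}(h_n)$ tends to the prescribed rate $\kappa$ of the method in question. Pass to a subsequence as in Lemma 4.2. By (14), $\mathcal E(1_R)\le\kappa$. If $\mathcal E(1_R)<\infty$, apply (16) to the sequence $f_n\to1_R$ supplied by (M2). This gives $\mathcal E(1_R)\ge\kappa$, and (c) follows.

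For $d\ge3$, take the density $\pi(x)\gamma(x')$ and the set $R\times\mathbb R^{d-2}$, where $\gamma$ is a probability density with $\sqrt\gamma\in C_c^\infty(\mathbb R^{d-2})$. Parts (a) and (b) hold as before. For (c), we compare the form $\mathcal E^{(d)}_h$ with the planar form.

In case (P1), let $h'=h\sqrt{d/2}$, and let $\bar f(x)$ be the average of $f(x,\cdot)$ with respect to $\gamma$. Discard the moves in $x'$ and apply Jensen's inequality. This gives $\mathcal E_h^{(d)}(f)\ge\mathcal E_{h'}(\bar f)$, with equality for $f=1_R(x)$.

In case (P2), let $h'=h$, and let $\xi'$ consist of the last $d-2$ components of $\xi$. The measure

$$\min\{\gamma(x'),\gamma(y')\}\,dx'\,P\{x'+h\xi'\in dy'\}$$

is symmetric and has mass $a_h\to1$. Let $\bar f$ be the average of $f$ with respect to its normalized marginal, whose density is at most $\gamma/a_h$. Monotonicity and homogeneity of $m$, with Jensen's inequality, give

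$$\mathcal E_h^{(d)}(f)\ge a_h\mathcal E_h(\bar f),\qquad\mathcal E_h^{(d)}(1_R)\le(2-a_h)\mathcal E_h(1_R).$$

In both cases, $f_n\to1_R$ implies $\bar f_n\to1_R$ in $L^2(\pi)$. The planar proof of (c) therefore applies, with $h'$ in place of $h$. □

**Proof of Corollary 2.1.** Let $\pi$ be the planar density (10), and let $\Sigma$ be the set of points that lie in a cell of every level. This is a Cantor set, and its area is $\lim N_lr_l^2=0$. The supports of the pieces avoid $\Sigma$ and form a locally finite family in its complement. Hence there is a function $\chi:\mathbb R^2\to[0,1]$, smooth off $\Sigma$, which equals 1 on the red supports and 0 on the blue supports.

Choose functions $\phi_i\in C_c^\infty(\mathbb R^2\setminus\Sigma)$ whose supports are locally finite off $\Sigma$ and which have no common zero there. For $x$ in the support of $\phi_i$ and all $y$, we have $|\chi(y)-\chi(x)|\le c_i|y-x|$. Thus

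$$C_i=\sup_h\int(D_h\chi)^2\phi_i(x)^2\,d\mu<\infty.$$

Let $\pi_0=\sum\eta_i\phi_i^2$, with $\eta_i>0$ so small that the series converges in $C^2$ and

$$\sum\eta_i\|\phi_i\|_{H^1}^2<\infty,\qquad\sum\eta_iC_i\le1/10.$$

The normalized density $\tilde\pi=(\pi+\pi_0)/\tilde Z$ is positive and smooth off $\Sigma$. It satisfies Theorem 2.2(a), by the inequality of Hölder used in Lemma 4.3. Since $m$ is monotone and 1-Lipschitz in each variable, its forms satisfy

$$\tilde Z\tilde{\mathcal E}_h(f)\ge\mathcal E_h(f)\quad\text{for all }f,\qquad\tilde Z\tilde{\mathcal E}_h(\chi)\le\mathcal E_h(1_R)+1/10.$$

Take a sequence constructed above for $\pi$, with limiting rate $\kappa$, and refine it by Lemma 4.2 for $\tilde\pi$. Convergence to $\chi$ in $L^2(\tilde\pi)$ implies convergence to $1_R$ in $L^2(\pi)$. Hence

$$\kappa\le\tilde Z\tilde{\mathcal E}(\chi)\le\kappa+1/10.$$

The number $\tilde{\mathcal E}(\chi)$ is determined by the law of the limit process. The sequences for the pairs $(0,0)$ and $(1,1)$ therefore give different limits for each chain.

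For the pair $(1,1)$, we have $\tilde{\mathcal E}_{\rm M}(\chi)/\tilde{\mathcal E}_{\rm H}(\chi)\le11/10$. If the two limits differed by a constant change of speed, their quadratic variations in (2) would force this ratio to be 2. □
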